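# An $\tilde O(d^{17/12}\sqrt T)$ Leading Term for the Regret of Stochastic Convex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandit convex optimization, a learner repeatedly chooses a point of a convex body in $\mathbb R^d$ and observes a noisy value of a fixed convex loss there. Up to logarithmic factors, the coefficient of $\sqrt T$ in the minimax regret is known to lie between $d^{4/3}$ and $d^{3/2}$. We lower the upper exponent. For every convex body, every convex loss with values in $[0,1]$, and subgaussian noise, our algorithm has expected regret $O(d^{17/12}\sqrt T\log^{11/2}T)$ plus an additive term polynomial in $d$ and $\log T$. The algorithm learns the shape of a coarse level set of the loss. It then uses that level set to remove the noise from an accelerated gradient method run on a smooth envelope of the loss.

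## 1 INTRODUCTION

A learner who sees only the value of a convex loss must pay for not seeing its gradient. Saha and Tewari (2011) asked two questions about this price of bandit information. Does it change the growth of the regret with the horizon $T$? If not, how does it change the factor in front of $\sqrt T$? Their algorithm estimates gradients from single evaluations in a shrunken ellipsoid and has regret of order $T^{2/3}$ on smooth losses.

The first question has been answered. Regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable for stochastic losses (Agarwal et al., 2013) and for adversarial ones (Bubeck et al., 2017). The second is open. Bubeck et al. (2017) conjectured that the optimal adversarial rate is $d^{3/2}\sqrt T$. Online Newton methods attain this rate up to logarithmic factors, in the stochastic setting (Lattimore and György, 2023; Fokkema et al., 2024) and in the adversarial one (Bakhtiari et al., 2026). The best lower bound, $\Omega(d^{4/3}\sqrt T)$, is due to Rajaraman and Han (2026) and uses stochastic losses.

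### 1.1 Our Contributions

Our main contribution is the regret bound
$$O\big(d^{17/12}\sqrt T\log^{11/2}T\big)+\mathrm{poly}(d,\log T)$$
for a fixed bounded convex loss on any convex body (Theorem 6). We know of no earlier bound for general convex losses whose $\sqrt T$ term has a dimension exponent below $3/2$. The gap to the lower bound shrinks from $d^{1/6}$ to $d^{1/12}$. In particular, stochastic losses cannot force regret of order $d^{3/2}\sqrt T$ when $T$ lies between a large fixed power of $d$ and $\exp(d^{1/100})$.

Our second contribution is the method. Near the minimum, the algorithm estimates only gradients. Following Saha and Tewari (2011), it explores in a shrunken ellipsoid and exploits smoothness. Here the ellipsoid is learned, and the smoothness comes from an envelope of the loss.

We do not reach the exponent $4/3$, and we prove nothing for adversarial losses. The degree of the additive polynomial is a large absolute constant that we do not compute.

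## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the unit ball, and $Z$ for a standard Gaussian vector independent of everything else. The symbol $\lesssim$ hides absolute constants. Put $\ell=2+\log T$. A quantity is *polynomial* if it is at most an absolute power of $d\ell$.

We assume that $T\ge(d\ell)^{c_0}$, where the large constant $c_0$ is chosen after all others. For smaller $T$, the trivial regret bound $T$ suffices.

### 2.1 Gaussian Comparison and Width

Write $X\preccurlyeq X'$ if $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for all convex $\psi$.

**Lemma 1.**

(a) *If $AA^\top\preceq A'A'^\top$, then $AZ\preccurlyeq A'Z$.*

(b) *If $B_s$ is a Brownian motion and $N_s$ is an adapted symmetric matrix with $\|N_s\|\le r$, then $\int_0^tN_s\,dB_s\preccurlyeq r\sqrt t\,Z$.*

(c) *If each of $X_1,\dots,X_n$ is $\preccurlyeq rZ$ conditionally on the past, then $\sum_iX_i\preccurlyeq r\sqrt n\,Z$.*

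(d) (Hargé, 2004) *If $X$ has a log-concave density with respect to the law of $Z$, then $X-\mathbb EX\preccurlyeq Z$.*

For (a) and (b), add a conditionally centered term that produces the law on the right, and apply Jensen's inequality. In (b) this term is $\int_0^t(r^2I-N_s^2)^{1/2}dB'_s$, with $B'$ an independent Brownian motion. For (c), replace the summands by Gaussians, starting from the last.

The *width* of a compact convex set $\mathcal C$ is $\mathbb E\sup_{x\in\mathcal C}\langle Z,x\rangle$. It is invariant under translation. Restricting the supremum to two points shows that the diameter is at most three times the width.

The next lemma lets us replace a contraction by its average linear part.

**Lemma 2.** *Let $H:\mathbb R^d\to\mathbb R^d$ be smooth, with a symmetric Jacobian of norm at most one. Put $\mu=\mathbb EH(Z)$ and $A=\mathbb E\nabla H(Z)$. For $0<\rho\le1/2$, $r>0$ and every convex Lipschitz $\psi$,*
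$$\mathbb E\psi\Big(\frac{\mu+\rho AZ}2\Big)\le\frac12\mathbb E\psi(H(Z))+\frac12\mathbb E\psi(\rho rZ)+\mathrm{Lip}(\psi)\,d^{3/2}e^{-r^2/(4\rho^2)}.$$

### 2.2 A Smooth Envelope

Let $U\ge0$ be convex with a bounded Lipschitz gradient. Define
$$V_v(u)=U(u)+\tfrac12\|u-v\|^2,\qquad M(v)=-\log\mathbb Ee^{-U(v+Z)}\ge0 .$$
Let $\pi_v$ be the law with density proportional to $e^{-V_v}$, and let $m(v)$ be its mean.

**Lemma 3.** *Let $q\sim\pi_v$.*

(a) *$\nabla M(v)=v-m(v)$, $\;q-m(v)\preccurlyeq Z$, and $0\preceq\nabla m\preceq I$. Hence $M$ is convex and $\nabla M$ is 1-Lipschitz.*

(b) *$\mathbb E[U(q)+\langle v-q,u-q\rangle]\le U(u)+d$ for every $u$.*

(c) *$\min V_v\le M(v)$ and $\mathbb EV_v(q)\le M(v)+d$.*

(d) *$M(v)\le\mathbb EU(v+\lambda Z)+d\log(1/\lambda)$ for $0<\lambda\le1$.*

*Proof.* Differentiation gives $\nabla M=v-m$ and $\nabla m=\mathrm{Cov}(\pi_v)$, so (a) follows from Lemma 1(d). Integration by parts gives $\mathbb E\langle\nabla V_v(q),q-u\rangle=d$. With convexity of $U$, this proves (b).

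Taking $u$ to be the minimizer $\hat u$ of $V_v$ gives $\mathbb EV_v(q)\le\min V_v+d$ and $\mathbb E\|q-\hat u\|^2\le d$. Also, $V_v(u)\ge\min V_v+\|u-\hat u\|^2/2$ implies $M(v)\ge\min V_v$. This proves (c). Part (d) is the Gibbs variational inequality with trial law $\mathcal N(v,\lambda^2I)$. □

For $V(u)=U(u)+\frac a2\|u-v\|^2$, consider the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.\tag{1}$$
Itô's formula and strong convexity give, for every $u$,
$$\frac d{dt}\,\tfrac12\mathbb E\|X_t-u\|^2\le V(u)-\mathbb EV(X_t)-\tfrac a2\mathbb E\|X_t-u\|^2+d.\tag{2}$$

**Lemma 4.** *If $a=1$, then*
$$\mathbb E\int_0^\ell U(X_t)\,dt\lesssim\ell(\min V+d)+\|X_0-v\|^2,$$
*and the law of $X_\ell$ is within total variation distance $(\sqrt{2V(X_0)}+\sqrt d)/T$ of $\pi_v$.*

*Proof.* For the first claim, integrate (2) with $u=\hat u$ and use $\|\hat u-v\|^2\le2\min V$.

For the second, the log-Harnack inequality (Bakry et al., 2014, Chapter 5) bounds the relative entropy between the time-$t$ laws started at $x$ and $x'$ by $\|x-x'\|^2/(2e^{2t}-2)$. Apply Pinsker's inequality and average over $x'\sim\pi_v$. □

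### 2.3 Stochastic Bandit Convex Optimization and Regret

The learner knows a convex body $K\subset\mathbb R^d$, but not the convex loss $f:K\to[0,1]$. In round $t$ it plays $y_t\in K$ and observes $o_t=f(y_t)+\xi_t$. Conditionally on the past and on the learner's randomness so far, $\mathbb E\xi_t=0$ and $\mathbb E\exp(\xi_t^2/4)\le2$. This covers standard Gaussian noise. It also covers exact observations of i.i.d. convex losses with values in $[0,1]$ and mean $f$. The expected regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f(y_t)-\inf\nolimits_Kf\big).$$

By John's theorem we may assume that $\mathbb B\subseteq K\subseteq d\,\mathbb B$. Define
$$\gamma(x)=\min\{s\ge1:x\in s(1-1/T)K\},\qquad \bar f(x)=\gamma(x)f\Big(\frac x{\gamma(x)}\Big)+T^{10}(\gamma(x)-1).$$
Fokkema et al. (2024, Lemma 4) prove that this function is convex on $\mathbb R^d$ with the coefficient $T$ in place of $T^{10}$. Since $\gamma$ is convex, so is $\bar f$.

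Put $\phi=\bar f-\min\bar f$. To *query* $x$ means to play $x/\gamma(x)$. Since $\inf f\le\min\bar f\le\inf f+1/T$,
$$f(x/\gamma(x))-\inf f+T^{10}(\gamma(x)-1)\le\phi(x)+1/T.\tag{3}$$
Thus a query at $x$ has regret at most $\phi(x)+1/T$, and $\{\phi\le1\}\subseteq2d\,\mathbb B$. Convexity and the bound $\gamma(x)\le1+2\|x\|$ show that $\phi$ is $T^{11}$-Lipschitz.

### 2.4 Diffusions from One-point Estimates

A *run* is the diffusion (1), with $0<a\le2$ and duration $\tau\ge1/2$, for a potential
$$U(u)=\beta\,\mathbb E\phi\big(c+L(u+\sigma Z)\big).$$
We always have $\beta\le T$, $\sigma\le1$ and $\|L\|\le T^{200}$. At target accuracy $\varepsilon$, the *price* of the run is
$$\frac\beta{\sigma^2}\int_0^\tau\big(U(X_t)+\beta\varepsilon+1\big)\,dt .$$
The run is *$G$-tame* if $\tau$, $1/\sigma$ and $V(X_0)$ are at most $G$.

**Lemma 5.**

(a) *$\|\nabla U\|\le b(U+1)$ and $\|\nabla^2U\|\le b^2(U+1)$, where $b\lesssim\sqrt\ell/\sigma$.*

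(b) *There is an absolute constant $c_2$ with the following property. Let $G\ge d\ell$ and $\beta\ge G^{c_2}$. The learner can use queries to generate a path that, for a $G$-tame run, can be coupled with (1) so that with probability at least $1-1/G$:*

- *the two paths coincide;*
- *the conditional expectations of $\phi(x)+\varepsilon$, summed over the queries $x$, are $\lesssim\ell$ times the price.*

## 3 KNOWN RATES AND TECHNIQUES

Linear losses force regret of order $d\sqrt T$ (Dani et al., 2008), and so do smooth strongly convex losses (Shamir, 2013). For Lipschitz losses on the ball, Rajaraman and Han (2026) show that the $\sqrt d\,T^{3/4}$ bound of Flaxman et al. (2005) is optimal when $d^2\lesssim T\lesssim d^{10/3}$. Their $d^{4/3}\sqrt T$ lower bound holds beyond that range.

A recent preprint (arXiv:2612.49284) addresses subcubic dimension dependence for the related optimization problem. A bound on the number of queries does not by itself give $\sqrt T$ regret, because it does not charge for the losses at those queries. We make no claim about query complexity.

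We now explain our exponent informally, ignoring logarithms. Online Newton methods spend regret $d^3/\varepsilon$ to reach accuracy $\varepsilon$. We learn an exploration ellipsoid at a higher level $\Delta$, for regret $d^3/\Delta$, and shrink it by the factor $\varepsilon/\Delta$. Rajaraman and Han (2026) use this trade-off to solve their own family of hard instances.

In the shrunken ellipsoid, one noisy gradient of the envelope $M$ costs regret $d^2(\Delta/\varepsilon)^2/\varepsilon$. For a general loss, the minimizer may lie at distance $d$ in the learned coordinates. Gradient descent on $M$ then needs $d$ steps, and nothing is gained. Acceleration needs only $\sqrt d$ steps, but ordinarily it cannot tolerate this much noise.

We choose the ellipsoid so that $\{\phi\le\Delta\}$ has small width. The noise is dominated by a Gaussian, so it is then small in every direction of that level set. It becomes harmless once the iterates are kept near the set, which takes only queries at level $\Delta$. The total regret is
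$$\frac{d^3}\Delta+\sqrt d\cdot\frac{d^2}\varepsilon\Big(\frac\Delta\varepsilon\Big)^2,$$
and this is of order $d^{17/6}/\varepsilon$ at $\Delta=d^{1/6}\varepsilon$.

Several ingredients come from earlier work.

- The envelope $M$ is the local entropy of Chaudhari et al. (2017). The chain in Algorithm 1 is the proximal sampler (Lee et al., 2021).
- Accelerating on an envelope goes back to Güler (1992). Tolerance of gradient errors that are small on the feasible set is due to d'Aspremont (2008). Our inner loop is a continuous form of gradient sliding (Lan, 2016).
- The existence of coordinates in which a convex body contains a typical Gaussian vector and has width $\tilde O(d)$ is the $MM^*$ estimate. See Pisier (1989) for symmetric bodies and Bizeul and Klartag (2025) for general ones. We must find such coordinates for an unknown set, and we give a direct argument.
- The martingale comparison in Lemma 2 follows Eldan and Lehec (2014).

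## 4 ALGORITHM FOR BOUNDED CONVEX FUNCTIONS

All runs are carried out using Lemma 5(b), with a polynomial $G$ fixed in Section 5.1. The call $\mathrm{Sample}(U,v,q)$ performs the run with $a=1$, duration $\ell$ and $X_0=q$, and returns its endpoint. The constants $C_1,\dots,C_5,c_1$ are sufficiently large and are chosen in that order.

**Algorithm 1: Shape**$(\hat x,\Delta)$

Parameters: $k=\lceil50\ell\rceil$, $\;\beta=1000kd/\Delta$, $\;\rho=1/(C_1\sqrt\ell)$, $\;\sigma=\rho/16$, $\;n=\lceil C_2d\ell^2\rceil$.

Set $c\leftarrow\hat x$ and $S\leftarrow T^{-13}I$. Perform the following phase $k$ times, then return $(c,S)$.

1. Let $U(u)=\beta\,\mathbb E\phi\big(c+\sigma^{-1}S(u+\sigma Z/2)\big)$ and $q_0=0$.
2. For $i=1,\dots,n$, draw independent standard Gaussians $Z_i,Z_i'$ and set
$$q_i\leftarrow\mathrm{Sample}(U,q_{i-1}+Z_i,q_{i-1}),\qquad q_i'\leftarrow\mathrm{Sample}(U,q_{i-1}+Z_i',q_{i-1}).$$
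3. Set $\hat\mu\leftarrow\frac1n\sum_iq_i$ and $\tilde A\leftarrow\frac1n\sum_i(q_i-q_i')Z_i^\top$. Let $\hat A$ be a symmetric matrix with $0\preceq\hat A\preceq I$ that is nearest to $\tilde A$ in operator norm.
4. Set $c\leftarrow c+S\hat\mu/(4\sigma)$, and then $S\leftarrow S(I/8+4\hat A)$.

**Algorithm 2: Descend**$(\hat x,c,S,\varepsilon,\Delta)$

Parameters: $\Gamma=C_3d\ell^4$, $\;\beta'=10^5\Gamma/\varepsilon$, $\;\lambda=10^{-5}\varepsilon/\Delta$, $\;\alpha=d^{-1/2}$, $\;J=\lceil10^4/\alpha\rceil$.

Let $\tilde\phi(u)=\phi(c+Su)$, and define
$$U(u)=\beta'\,\mathbb E\tilde\phi(u+\lambda Z),\qquad P(u)=\frac\Gamma\Delta\,\mathbb E\tilde\phi\Big(\frac{u+Z}2\Big).$$
Set $x_1=z_1=q_0=(1-2\lambda)S^{-1}(\hat x-c)$. For $j=1,\dots,J$:

1. Set $v_j\leftarrow(1-\alpha)x_j+\alpha z_j$, $\;q_j\leftarrow\mathrm{Sample}(U,v_j,q_{j-1})$ and $g_j\leftarrow v_j-q_j$.
2. *(Projection run.)* Run (1) from $z_j$ for time $1/(2\alpha)$, with
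$$V(u)=P(u)+\alpha\|u-z_j+g_j/(2\alpha)\|^2 .$$
Let $z_{j+1}$ be the endpoint. Let $\bar u_j$ be the time average of the path with weights proportional to $e^{2\alpha t}$.
3. Set $x_{j+1}\leftarrow(1-\alpha)x_j+\alpha\bar u_j$.

Return $c+Sq_j$ for a uniformly random $j\in\{1,\dots,J\}$.

**Algorithm 3: Main algorithm**

Parameters: $\varepsilon_0=(d\ell)^{-c_1}$ and $\varepsilon_\star=d^{17/12}\ell^{11/2}/\sqrt T$.

Find $\hat x\in(1-1/T)K$ with $\phi(\hat x)\le2\varepsilon_0$, using the warm start of Section 5.1. For $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$, while $\varepsilon\ge\varepsilon_\star$, perform the following epoch.

1. Set $\Delta=3000d^{1/6}\varepsilon$, $\;\mathcal B=C_5d^{17/6}\ell^{10}/\varepsilon$ and $n_\varepsilon=\lceil C_4\ell/\varepsilon^2\rceil$. Play $\hat x$ for $n_\varepsilon$ rounds, and let $\hat o$ be the mean observation.
2. Make $\lceil C_4\ell\rceil$ *attempts*. An attempt calls Shape, calls Descend, and queries the returned point $x$ another $n_\varepsilon$ times. Abort it once it uses more than $\mathcal B/\varepsilon$ rounds or its sum of $o_t-\hat o$ exceeds $10\mathcal B$.
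3. Among the completed attempts, if any, select the $x$ whose final $n_\varepsilon$ observations have the least mean. Set $\hat x\leftarrow x/\gamma(x)$.

Play $\hat x$ in all remaining rounds.

**Theorem 6.** *There are absolute constants $C,c$ such that the following holds for all $d\ge1$ and $T\ge2$. Let $K\subset\mathbb R^d$ be a convex body, let $f:K\to[0,1]$ be convex, and let the noise be as in Section 2.3. Then Algorithm 3 (or arbitrary play, if $T<(d\ell)^{c_0}$) satisfies*
$$\mathrm{Reg}_T\le C\,d^{17/12}\sqrt T\,(2+\log T)^{11/2}+\big(d(2+\log T)\big)^c .$$

## 5 PROOFS

We first analyze an *ideal attempt*, which differs from the real one in two ways. Its runs are exact diffusions. Also, Sample returns a variable whose conditional law is exactly $\pi_v$, maximally coupled with the endpoint of its run.

The parameters lie in the ranges required by Section 2.4. Indeed, $T^{-1/2}\le\varepsilon\le\varepsilon_0$ gives $\Delta\le1$, and it puts the weights $\beta$, $\beta'$ and $\Gamma/\Delta$ in $[1/\varepsilon,T]$. Moreover, $\|S\|/\sigma\le(33/8)^k/\sigma\le T^{200}$.

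Put $\mathcal L=\{\phi\le\Delta\}$, and define
$$\nu(c,S)=\mathbb E\phi(c+SZ),\qquad w(S)=\text{the width of }S^{-1}\mathcal L .$$

### 5.1 Proof of Theorem 6

The proof rests on two lemmas. Both assume that $\phi(\hat x)\le2\varepsilon$.

**Lemma 7.** *Halt the ideal Shape if $\nu(c,S)$ ever exceeds $\Delta$. With probability at least $0.99$, it returns $(c,S)$ with*
$$\nu(c,S)\le\Delta,\qquad w(S)\le\bar w,\tag{4}$$
*where $\bar w\lesssim d\ell^2$. The expected total price of its runs is $\lesssim d^3\ell^7/\Delta$. The expected sum of $V(X_0)$ over its runs is polynomial.*

**Lemma 8.** *Assume (4). After a modification on an event of probability at most $J/T$, the ideal Descend returns $x$ with $\phi(x)\le\varepsilon/2$ with probability at least $0.99$. The expected total price of its runs is*
$$\lesssim\frac{d^3\ell^8}\Delta+\frac{d^{5/2}\ell^9}\varepsilon\Big(\frac\Delta\varepsilon\Big)^2 .$$
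*The expected sum of $V(X_0)$ over its runs is polynomial.*

We split the regret into (A) the warm start, (B) the epochs, and (C) the remaining rounds. For the analysis, an attempt cut short by an abort or by the horizon is continued virtually with zero noise.

**Bounding (A).** Fokkema et al. (2024, Theorem 1) give an algorithm whose regret over $n$ rounds is at most $d^{3.5}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ with probability $1-\delta$. Halving our observations meets their noise assumption.

Run it with $\delta=1/T$ and a sufficiently large polynomial $n$. Let $\hat x$ be $1-1/T$ times the average play. By convexity, $\phi(\hat x)\le2\varepsilon_0$ with probability at least $1-1/T$. The regret incurred is polynomial.

**Bounding (B).** Consider an epoch that starts with $\phi(\hat x)\le2\varepsilon$, and halt the ideal attempt if (4) fails. By Lemmas 7 and 8, its expected price is $\lesssim d^{17/6}\ell^9/\varepsilon$.

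Choose a polynomial $G\ge d\ell$ such that there are at most $G/100$ runs and, by Markov's inequality, all are $G$-tame with probability at least $0.99$. This choice does not depend on $c_1$, so we may require $1/\varepsilon_0\ge G^{c_2}$.

Couple the real and ideal attempts run by run, using Lemmas 4 and 5, and apply Markov's inequality to the price. With probability at least $0.9$, the real attempt returns $x$ with $\phi(x)\le\varepsilon/2$, and the conditional expectations of $\phi+\varepsilon$ over its queries have sum $\lesssim d^{17/6}\ell^{10}/\varepsilon$.

For nonnegative adapted variables, the probability that their sum exceeds $100s$ while their conditional expectations sum to at most $s$ is at most $0.01$. To see this, stop before the latter sum passes $s$ and apply Markov's inequality. Hence, given the past, each attempt is *good* with probability at least $1/2$, meaning that
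$$\phi(x)\le\varepsilon/2\qquad\text{and}\qquad\sum_{\text{queries }x'}\big(\phi(x')+\varepsilon\big)\le\mathcal B .$$

By repetition and the maximal Azuma inequality, all of the following hold with probability at least $1-T^{-2}$:

- some attempt is good;
- every mean of $n_\varepsilon$ observations is accurate to $\varepsilon/4$, so that $|\hat o-\inf f|\le4\varepsilon$;
- during the first $\mathcal B/\varepsilon$ rounds of each attempt, all partial sums of the noise have absolute value at most $\mathcal B$.

On this event, (3) shows that a good attempt keeps $\sum(o_t-\hat o)\le6\mathcal B$, so it is not aborted. The selected point therefore has $\phi(\hat x)\le\varepsilon$, as the next epoch requires.

Every attempt, good or not, has regret at most $10\mathcal B+\mathcal B+4\mathcal B+1$. Estimating $\hat o$ costs $\lesssim\ell/\varepsilon$. So the epoch has regret $\lesssim\ell\mathcal B$, and all epochs together have regret $\lesssim d^{17/6}\ell^{11}/\varepsilon_\star$.

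**Bounding (C).** After the last epoch, $\phi(\hat x)\le2\varepsilon_\star$. The remaining regret is at most $2\varepsilon_\star T+1$.

**Putting it together.** The failure events have total probability $O(1/T)$ and contribute $O(1)$. Thus
$$\mathrm{Reg}_T\lesssim\mathrm{poly}(d,\ell)+d^{17/6}\ell^{11}/\varepsilon_\star+\varepsilon_\star T .$$
Substituting $\varepsilon_\star$ proves the theorem. □

### 5.2 Proof of Lemma 7

Condition on the start of a phase with $\nu=\nu(c,S)\le\Delta$. Write $w=w(S)$, and let $\nu',w'$ be the values after the phase. We will show that
$$\mathbb E\nu'\le\nu+d/\beta,\qquad\mathbb Ew'\le\tfrac34w+O(d\ell^2).\tag{5}$$

Use the coordinates $x=c+Su/\sigma$, and put $\psi(u)=\beta\phi(x)$. Then
$$\mathbb E\psi(\sigma Z)=\beta\nu,\qquad\psi\le U,\qquad U(0)\le\beta\nu,\qquad\mathrm{Lip}(\psi)\le T^{212}.$$
Note also that $d\le\beta\Delta\lesssim d\ell$. We apply Lemma 2 with $r=1/100$. By the choice of $C_1$, its exponential factor is at most $T^{-300}$.

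**The chain.** Let $v_i=q_{i-1}+Z_i$. We have $\mathbb E\|v_i\|^2=\mathbb E\|q_{i-1}\|^2+d$ and
$$\langle v_i-q_i,q_i\rangle=\tfrac12\big(\|v_i\|^2-\|q_i\|^2-\|v_i-q_i\|^2\big).$$
Summing this identity gives the first bound below. Combining it with Lemma 3(b) at $u=0$ gives the second:
$$\sum_i\mathbb E\langle v_i-q_i,q_i\rangle\le\frac{nd}2,\qquad\sum_i\mathbb EV_{v_i}(q_i)+\tfrac12\mathbb E\|q_n\|^2\le n\Big(\beta\nu+\frac{3d}2\Big).\tag{6}$$

Define the random map and its averages
$$H(z)=\frac1n\sum_im(q_{i-1}+z),\qquad\mu=\mathbb E_ZH(Z),\qquad A=\mathbb E_Z\nabla H(Z).$$
By Lemma 3(a), $0\preceq\nabla H\preceq I$.

**Estimation errors.** Given the past, the centered variable $m(v_i)-\mathbb Em(v_i)$ is a stochastic integral over unit time. Its integrand is a conditional expectation of $\nabla m$, so it is $\preccurlyeq Z$ by Lemma 1(b). Given also $v_i$, we have $q_i-m(v_i)\preccurlyeq Z$. Hence $q_i$ minus its conditional mean is $\preccurlyeq\sqrt2Z$, and
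$$\hat\mu-\mu\preccurlyeq\sqrt{2/n}\,Z\preccurlyeq\sigma Z.\tag{7}$$

By Gaussian integration by parts, $(q_i-q_i')Z_i^\top$ has conditional mean $\mathbb E_Z\nabla m(q_{i-1}+Z)$. For unit vectors $e,e'$, the product $\langle e,q_i-q_i'\rangle\langle Z_i,e'\rangle$ is conditionally subexponential with an absolute parameter, since both factors are subgaussian.

The martingale Bernstein inequality and a $1/4$-net of the sphere give
$$\Pr\big(\|\tilde A-A\|>1/64\big)\le2\cdot9^{2d}e^{-\Omega(n)}\le T^{-300}.$$
Outside this event, $\|\hat A-A\|\le1/32$.

**The new Gaussian has low loss.** In the current coordinates, the new Gaussian is
$$\frac{\hat\mu}4+\sigma\Big(\frac I8+4\hat A\Big)Z=\frac12\cdot\frac{\mu+\rho AZ}2+\frac14(\hat\mu-\mu)+\frac14\,\sigma\Big(\frac I2+16(\hat A-A)\Big)Z .$$
Apply convexity of $\psi$, and bound the three terms separately.

- For the first, use Lemma 2 and $\rho r\le\sigma$.
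- For the second, use (7).
- For the third, use Lemma 1(a) when $\|\hat A-A\|\le1/32$, and the Lipschitz bound otherwise.

This yields
$$\beta\,\mathbb E\nu'\le\tfrac14\mathbb E\psi(H(Z))+\tfrac34\beta\nu+1/T .$$
By Jensen's inequality and (6),
$$\mathbb E\psi(H(Z))\le\frac1n\sum_i\mathbb EU(q_i)\le\beta\nu+\frac{3d}2 .$$
The first half of (5) follows.

**The width contracts.** Let $h$ be the support function of $\mathcal L$ in the current coordinates, and let $W=\mathbb Eh(Z)=\sigma w$. Since $\phi(c)\le\nu\le\Delta$, the set contains the origin. So $h$ is nonnegative and $3W$-Lipschitz.

We have $\sigma w'=\mathbb E_Zh\big((I/8+4\hat A)^{-1}Z\big)$, which is always at most $8W$. For $t\in[0,1]$, convexity gives $(1/8+4t)^{-1}\le1/4+8(1-t)$. So when $\|\hat A-A\|\le1/32$, Lemma 1(a) and subadditivity of $h$ give
$$\sigma w'\le W/2+8\,\mathbb E_Zh((I-A)Z).\tag{8}$$

Now consider $N(z)=\frac1n\sum_i\nabla M(q_{i-1}+z)$. Its Jacobian is $I-\nabla H$, and its Gaussian mean is $\mu_N=\hat\mu-\mu-q_n/n$. Apply Lemma 2 to $N$ and $h$, and remove $\mu_N$ using the Lipschitz bound:
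$$\rho\,\mathbb E_Zh((I-A)Z)\le\mathbb E_Zh(N(Z))+2\rho rW+3W\|\mu_N\|.\tag{9}$$
By (6) and (7), $\mathbb E\|\mu_N\|\le4\sqrt{\beta\Delta/n}$.

If $u$ lies in the level set, then $U(u/2)\le\frac12\psi(u)+\frac12\mathbb E\psi(\sigma Z)\le\beta\Delta$. Apply Lemma 3(b) at $u/2$ and take the supremum over such $u$:
$$\tfrac12h(\nabla M(v))\le\beta\Delta+d+\mathbb E_{q\sim\pi_v}\langle v-q,q\rangle .$$
With (6) and convexity of $h$, this gives $\mathbb Eh(N(Z))\le5\beta\Delta$. Substituting into (8) and (9),
$$\sigma\,\mathbb Ew'\le\Big(\frac12+16r+\frac{96}\rho\sqrt{\frac{\beta\Delta}n}+8T^{-300}\Big)W+\frac{40\beta\Delta}\rho .$$
The bracket is at most $3/4$ when $C_2$ is large. Dividing by $\sigma$ proves the second half of (5).

**Iterating.** Initially $\nu\le3\varepsilon\le\Delta/1000$ and $w\le T^{14}$. By (5), the value of $\nu$ when the procedure halts or returns has mean at most $\Delta/1000+kd/\beta=\Delta/500$. So it exceeds $\Delta$ with probability at most $1/500$.

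Restricted to the complementary event, the final width has mean at most $(3/4)^kT^{14}+O(d\ell^2)\lesssim d\ell^2$. Markov's inequality proves (4).

By Lemma 4 and (6), the $2n$ runs of a phase have total expected $\int U\,dt\lesssim n\ell\beta\Delta$. The expected price of all phases is therefore
$$\lesssim(\beta/\sigma^2)\,kn\ell\beta\Delta\lesssim d^3\ell^7/\Delta .$$
Each starting value is $U(q_{i-1})$ plus half the squared norm of a standard Gaussian. Its mean is polynomial by (6). □

### 5.3 Proof of Lemma 8

Use the coordinates $x=c+Su$, and let $u_\star$ minimize $\tilde\phi$. The set $\mathcal L$ has diameter at most $3\bar w$. It contains $0$, $u_\star$, $z_1$ and the comparator $u^\circ=(1-2\lambda)u_\star$. We choose $C_3$ so that
$$\Gamma\ge\max\big\{d\ell,\;\bar w^2/d,\;4\bar w(2+3\sqrt{2\ell})\big\}.$$

Since $\beta'\lambda\Delta=\Gamma$, convexity and (4) give, for every $u$,
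$$\mathbb EU\big((1-2\lambda)u+\lambda Z\big)\le\beta'\,\mathbb E\tilde\phi\big((1-2\lambda)u+2\lambda Z\big)\le\beta'\tilde\phi(u)+2\Gamma .$$
Let $M$ be the envelope of $U$. Lemma 3(d) and the definition of $P$ now give
$$M(u^\circ)\le3\Gamma,\qquad M(x_1),\,U(q_0)\le(2\cdot10^5+3)\Gamma,\qquad P(u^\circ),\,P(z_1)\le\Gamma.\tag{10}$$

**Absorbing the noise.** Write $g_j=\nabla M(v_j)-\zeta_j$. By Lemma 3(a), $\zeta_j\preccurlyeq Z$ given the past.

Let $\omega$ be the support function of $\mathcal L-\mathcal L$. It is convex and $3\bar w$-Lipschitz, and $\mathbb E\omega(Z)\le2\bar w$. For $\theta>0$ the function $e^{\theta\omega}$ is convex, so Gaussian concentration gives
$$\mathbb Ee^{\theta\omega(\zeta_j)}\le e^{2\theta\bar w+9\theta^2\bar w^2/2}.$$
Hence $\Pr(\omega(\zeta_j)>\Gamma/4)\le1/T$. On that event, replace $g_j$ by $\nabla M(v_j)$ and leave $q_j$ unchanged. This is the modification in the statement. From now on, $\omega(\zeta_j)\le\Gamma/4$ always.

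For any $u$, let $s=\max\{1,\tilde\phi(u/2)/\Delta\}$, which is at most $1+P(u)/\Gamma$. By convexity, $u_\star+(u/2-u_\star)/s\in\mathcal L$. Since $u-u^\circ=2(u/2-u_\star)+u_\star+(u_\star-u^\circ)$, we obtain
$$\langle\zeta_j,u-u^\circ\rangle\le(2s+2)\,\omega(\zeta_j)\le\Gamma+P(u)/2\qquad\text{for all }u.\tag{11}$$

**One projection run.** Condition on everything up to and including $g_j$. Up to an additive constant, the potential is $\langle g_j,u\rangle+P(u)+\alpha\|u-z_j\|^2$. Let $\bar P_j$ be the weighted time average of $P(X_t)$, and put $\kappa=e/(e-1)$.

Multiply (2), with $u=u^\circ$ and $a=2\alpha$, by $e^{2\alpha t}$ and integrate. Jensen's inequality and $P(u^\circ)+d\le2\Gamma$ give
$$\mathbb E\big[\langle g_j,\bar u_j-u^\circ\rangle+\bar P_j+\alpha\|\bar u_j-z_j\|^2\big]\le2\Gamma+\kappa\alpha\big(\|z_j-u^\circ\|^2-\mathbb E\|z_{j+1}-u^\circ\|^2\big).\tag{12}$$

**Acceleration.** Let $\delta_j=\|x_{j+1}-v_j\|=\alpha\|\bar u_j-z_j\|$. Smoothness and convexity of $M$ at $v_j$ give
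$$M(x_{j+1})\le(1-\alpha)M(x_j)+\alpha M(u^\circ)+\alpha\langle\nabla M(v_j),\bar u_j-u^\circ\rangle+\delta_j^2/2 .$$
Put $\Phi_j=M(x_j)+\kappa\alpha^2\|z_j-u^\circ\|^2$. Using (10), (11), (12) and $P(\bar u_j)\le\bar P_j$,
$$\mathbb E\big[\Phi_{j+1}+\alpha M(x_j)+\alpha\bar P_j/2+\delta_j^2/2\big]\le\mathbb E\Phi_j+6\alpha\Gamma.\tag{13}$$
We have $\Phi_1\le(2\cdot10^5+18)\Gamma$. Hence
$$\Theta:=\Phi_1+6J\alpha\Gamma\le27J\alpha\Gamma\lesssim\Gamma .$$

Since $M\ge0$ has a 1-Lipschitz gradient, $\|\nabla M\|^2\le2M$, and so $M(v_j)\le2M(x_{j+1})+\delta_j^2$. Summing (13) therefore yields
$$\frac1J\sum_j\mathbb EM(v_j)\le\frac{2\Theta}{J\alpha}\le54\Gamma,\qquad\sum_j\mathbb E\bar P_j\le\frac{2\Theta}\alpha,\qquad\mathbb E\Phi_j,\ \mathbb E\delta_j^2\lesssim\Gamma.\tag{14}$$

By Jensen's inequality and Lemma 3(c), $\beta'\,\mathbb E\tilde\phi(q_j)\le\mathbb EM(v_j)+d$. The returned point thus has mean excess loss at most $55\cdot10^{-5}\varepsilon$. Markov's inequality proves the first claim.

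**Price.** By (14), $z_j$ and $\bar u_j$ are within $L^2$-distance $O(\sqrt\Gamma/\alpha)$ of $u^\circ$. The same holds for $x_j$ and $v_j$, which are deterministic convex combinations of such points.

Now $v_j-x_j=\alpha(z_j-x_j)$ and $\|x_j-v_{j-1}\|=\delta_{j-1}$, so $\mathbb E\|v_j-v_{j-1}\|^2\lesssim\Gamma$. Also $q_0=v_1$, and Lemma 3(c) gives $\mathbb E\|q_j-v_j\|^2\le2\mathbb EM(v_j)+2d$.

By Lemma 4 and (14), the sampling runs have total expected $\int U\,dt\lesssim J\ell\Gamma$. Their expected price is
$$\lesssim\frac{\beta'}{\lambda^2}\,J\ell\Gamma\lesssim\frac{d^{5/2}\ell^9}\varepsilon\Big(\frac\Delta\varepsilon\Big)^2 .$$

The projection runs have total duration $\lesssim d$. Their averaging weights vary by a factor of at most $e$, so by (14) their total expected $\int P\,dt$ is $\lesssim\Gamma/\alpha^2=d\Gamma$. Their expected price is $\lesssim d\Gamma^2/\Delta\lesssim d^3\ell^8/\Delta$.

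**Starting values.** A sampling run starts at the value $U(q_{j-1})+\|q_{j-1}-v_j\|^2/2$, whose mean is polynomial by the bounds above.

A projection run starts at $P(z_j)+\|g_j\|^2/(4\alpha)$, and $\mathbb E\|g_j\|^2$ is polynomial. Itô's formula gives
$$\mathbb EP(z_{j+1})\le\mathbb EP(z_j)+\frac{\mathbb E\|g_j\|^2}{4\alpha}+\mathbb E\int\operatorname{tr}\nabla^2V(X_t)\,dt .$$
The integral has polynomial mean by Lemma 5(a) and (14). Summing over $j$ shows that $\mathbb EP(z_j)$ is polynomial. □

### 5.4 Proof of Lemma 2

Let $B_t$ be a Brownian motion, and put
$$H_t=\mathbb E[H(B_1)\mid B_t],\qquad A_t=\mathbb E[\nabla H(B_1)\mid B_t].$$
Then $H_0=\mu$, $A_0=A$, $dH_t=A_t\,dB_t$ and $dA_t=\sum_iD_{i,t}\,dB_t^i$, where
$$D_{i,t}=(1-t)^{-1/2}\,\mathbb E_Z\big[\nabla H(B_t+\sqrt{1-t}\,Z)\,Z^i\big].$$
Bessel's inequality gives $\sum_i\|D_{i,t}u\|^2\le\|u\|^2/(1-t)$ for every $u$. So $\sum_iD_{i,t}^2\preceq2I$ for $t\le\rho^2$.

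For symmetric matrices, the second derivative of $\operatorname{tr}e^X$ in direction $D$ is at most $\operatorname{tr}(e^XD^2)$. By Itô's formula, $e^{-\theta^2t}\operatorname{tr}e^{\theta(A_t-A)}$ is therefore a supermartingale on $[0,\rho^2]$ for every real $\theta$.

Let $\tau$ be the first time that $\|A_t-A\|=r$, capped at $\rho^2$. Optional stopping with $\theta=\pm r/(2\rho^2)$ gives
$$\Pr(\tau<\rho^2)\le2d\,e^{-r^2/(4\rho^2)}.$$

Now $\mu+AB_\tau=H_\tau+R$, where $R=\int_0^\tau(A-A_t)\,dB_t$. Lemma 1(b) gives $R\preccurlyeq\rho rZ$, and Jensen's inequality gives $H_\tau\preccurlyeq H(Z)$. Hence
$$\mathbb E\psi\Big(\frac{\mu+AB_\tau}2\Big)\le\frac12\mathbb E\psi(H(Z))+\frac12\mathbb E\psi(\rho rZ).$$
Finally, $B_{\rho^2}$ has the law of $\rho Z$, and $\mathbb E\|B_{\rho^2}-B_\tau\|\le\rho\sqrt d\,\Pr(\tau<\rho^2)$. The Lipschitz bound completes the proof. □

### 5.5 Proof of Lemma 5

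**Derivative bounds.** Fix $u$ and let $F(z)=\beta\phi(c+L(u+\sigma z))$. Then $\mathbb EF(Z)=U(u)$ and $0\le F(z)\le U(u)+T^{212}\|z\|$.

For a unit vector $e$, write $Z_e=\langle Z,e\rangle$. Splitting according to whether $|Z_e|$ exceeds a large multiple of $\sqrt\ell$ gives
$$\mathbb E\big[F(Z)|Z_e|\big]\lesssim\sqrt\ell\,(U(u)+1),\qquad\mathbb E\big[F(Z)(Z_e^2+1)\big]\lesssim\ell\,(U(u)+1).\tag{15}$$
Since $\partial_eU=\mathbb E[F(Z)Z_e]/\sigma$ and $\partial_e^2U=\mathbb E[F(Z)(Z_e^2-1)]/\sigma^2$, part (a) follows.

**Discretization.** For a $G$-tame run, (2) with $u=X_0$ gives $\mathbb E\int_0^\tau V(X_t)\,dt\le2G^2$. By Itô's formula, $V(X_t)$ is at most
$$V(X_0)+\int_0^t\operatorname{tr}\nabla^2V(X_s)\,ds+\sqrt2\int_0^t\langle\nabla V(X_s),dB_s\rangle .$$
This is a nonnegative submartingale, and its mean is $G^{O(1)}$ by part (a). So there is $G_1=G^{O(1)}$ such that $\sup_tV(X_t)<G_1$ with probability at least $1-1/(10G)$.

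By part (a), $U+1$ changes by a factor of at most $e$ over distance $1/b$. Hence $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most some $G_2=G^{O(1)}$ within distance $1/b$ of $\{V\le G_1\}$.

Put $\eta=\min\{1/b,\,1/(10G^2G_2)\}$. Choose a step size $h=G^{-O(1)}$ that divides $\tau$. By the bound on the drift and the Brownian maximal inequality, we can take $h$ small enough that the path moves less than $\eta$ within every step, except with additional probability $1/(10G)$.

Compare (1) with the Euler process, whose drift is frozen at the last grid point. Stop when $V$ reaches $G_1$ or the motion within a step reaches $\eta$. Until then, the two drifts differ by at most $G_2\eta$. By Girsanov's theorem, the relative entropy of the stopped laws is at most $\tau G_2^2\eta^2/4$. Their total variation distance is therefore at most $1/(10G)$.

**One Euler step from queries.** Let $u$ be a grid point with $V(u)\le G_1$. Write $U=U_1+U_2$, where
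$$U_2(u)=\beta T^{10}\,\mathbb E\big[\gamma(c+L(u+\sigma Z))-1\big]$$
is known to the learner. Let $\Lambda$ be a large multiple of $\sqrt\ell$, adjusted by a factor of at most two so that $n_0=h\beta^2\Lambda^2/\sigma^2$ is an integer.

For $i=1,\dots,n_0$, draw a Gaussian $Z_i$, query $x_i=c+L(u+\sigma Z_i)$, and observe $o_i$. Draw a sign $s_i\in\{\pm1\}$ whose mean is $\min\{\gamma(x_i),2\}\,o_i/\Lambda$, clipped to $[-1,1]$. Put $Y_i=s_iZ_i$.

Given the past, $Y_i$ has second moment matrix exactly $I$, and $\|Y_i\|=\|Z_i\|$. Its conditional mean is within $T^{-9}$ of
$$\bar m=\frac1\Lambda\,\mathbb E\big[\gamma(x_i)f(x_i/\gamma(x_i))\,Z_i\big]=\frac\sigma{\beta\Lambda}\nabla U_1(u).$$
Indeed, the subgaussian tail controls the error from clipping. The error from truncating $\gamma$ is controlled by (15) and the bound $\gamma-1\le T^{-10}(\phi+1/T)$ from (3). The same two bounds give $\|\bar m\|\le G^{O(1)}/\beta$.

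Let $Y=n_0^{-1/2}\sum_iY_i+Z$. For any Borel set $O$, the function $z\mapsto\Pr(z+Z\in O)$ has its first three derivatives bounded by an absolute constant. Replace the $Y_i$ by independent $\mathcal N(\bar m,I)$ vectors, from the last to the first, and use Taylor's formula at each replacement.

This shows that the total variation distance between the law of $Y$ and $\mathcal N(\sqrt{n_0}\,\bar m,2I)$ is
$$\lesssim\sqrt{n_0}\,T^{-9}+\|\bar m\|^2+d^{3/2}/\sqrt{n_0}\le G^{O(1)}/\beta .$$
Up to this error, $\hat g=\nabla U_2(u)+\frac{\beta\Lambda}{\sigma\sqrt{n_0}}Y$ has law $\mathcal N(\nabla U(u),2I/h)$. So $u-h(\hat g+a(u-v))$ is an Euler step. The learner fills in the path with Brownian bridges.

There are $G^{O(1)}$ steps, so the accumulated error is at most $1/(10G)$ when $c_2$ is large. This proves the coupling claim.

**Regret of the queries.** A query made from the grid point $u$ has $\mathbb E\phi(x_i)=U(u)/\beta$. The conditional expectations of $\phi+\varepsilon$ therefore sum to
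$$\frac{\Lambda^2\beta}{\sigma^2}\sum_{\text{grid points }u}h\,\big(U(u)+\beta\varepsilon\big).$$
On the coupling event, $U+1$ changes by a factor of at most $e$ within each step. The sum is thus $\lesssim\ell$ times the price. □

## 6 DISCUSSION

For stochastic convex losses, the dimension exponent of the $\sqrt T$ term lies between $4/3$ and $17/12$, if logarithmic factors and an additive polynomial are ignored.

The remaining gap comes from the $\sqrt d$ iterations of Descend. If polylogarithmically many gradients of the envelope sufficed, the balance in Section 3 would give $\Delta=d^{1/3}\varepsilon$ and the exponent $4/3$. We do not know how to achieve this. It would also be useful to remove the additive polynomial, which arises from the warm start that Lemma 5 requires.

The proof relies on the loss being fixed. The algorithm discards failed attempts, reuses a learned level set, and accelerates. It therefore leaves the conjecture of Bubeck et al. (2017) for adversarial losses untouched. If that conjecture holds at large polynomial horizons, Theorem 6 implies that adversarial losses are harder than stochastic ones by a power of the dimension.
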